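# Learning Mealy Automata with Acyclic Paths of Length $n$ Takes Observations of Length $2^{\Theta(n)}$ in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how long observations must be in order to learn a finite Mealy automaton whose acyclic paths have length at most $n$. We prove that the *congruence generator extension* (CGE) algorithm learns every such automaton from its observations of length at most $6\cdot 2^n$, whatever the number of states and the sizes of the alphabets. We also show that the published bound $2n+1$ is false. Given at least two input and two output symbols, and $n\ge 22$, no algorithm learns all these automata from observations of length at most $2^{n/22}$.

## 1 Introduction

In learning-based software testing, a model of a black-box system is inferred from test executions. The tester needs to know how long these executions must be before the model is guaranteed to be right. The classical guarantees depend on the number of states, which may be very large. A guarantee that depends only on how long the system can run without repeating a state would be more useful.

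The main result of [Meinke 2010], Correctness Theorem 4.7, states a guarantee of this kind. It asserts that CGE learns a Mealy automaton from any set of its observations that includes all those of length at most $2n+1$, where $n$ is the length of a longest acyclic path. This assertion already fails for an automaton with five states. The bound therefore has to be replaced by a larger one, and we find its correct order. All automata below are finite, deterministic and completely specified, and we prove three results.

(1) Observations of length $6\cdot 2^n$ suffice for CGE, independently of the number $N$ of states and the number $k$ of input symbols. Only acyclic paths *from the initial state* need to be bounded by $n$, and at most $2kN^2$ particular observations are needed (Theorem 4.3).

(2) Exponential length is necessary for *every* learning algorithm, given two output symbols. For $k\ge2$ and $n\ge22$, length $2^{n/22}$ is insufficient, even if all acyclic paths are bounded by $n$ and all simple cycles by 22. If only paths from the initial state are bounded, and $k>n\ge2$, then length $\varphi^n/(n+2)$ is insufficient, where $\varphi=(1+\sqrt5)/2$ (Theorem 5.5). So the base 2 in (1) cannot be lowered below $\varphi$.

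(3) A linear bound holds for a different parameter. If every run from the initial state visits at most $m$ other states, then length $3m+1$ suffices for CGE. For $m\ge2$, length $3m-1$ does not (Theorem 4.3 and Appendix 1).

In particular, the qualitative claim of [Meinke 2010], that CGE learns in the limit, remains true.

Section 1.1 compares these results with earlier bounds, and Section 2 fixes notation. Section 3 bounds the length of separating strings, and Section 4 applies this bound to CGE. Section 5 contains the lower bounds and Section 6 concludes. Appendix 1 works through the small counterexample.

### 1.1 Bounds on Observation Length for Automata

By [Moore 1956], two inequivalent states of an $N$-state automaton are separated by a string of length at most $N-1$. Moore's proof uses a chain of successively finer partitions, which is also our starting point. The number of refinement steps is surveyed in [Berstel et al. 2010], and its average is studied in [Bassino et al. 2009].

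The closest earlier learning result is that of [Trakhtenbrot, Barzdin 1973]. An automaton can be recovered from all observations of length at most $d+\rho+1$, provided that every state is reachable in $d$ steps and every inequivalent pair is separable in $\rho$ steps. Since $N\le 1+k+\dots+k^n$, these results give an observation length of $O(k^n)$ for $k\ge2$. Our bound is exponentially smaller for every $k\ge3$, and has the same order for $k=2$. We know of no earlier valid bound that depends on $n$ alone, and of no earlier superpolynomial lower bound in $n$.

Polynomial characteristic samples are due to [Gold 1978] and [Oncina and Garcia 1992]. See [Giantamidis and Tripakis 2016] for machines with outputs. Lemma 4.2 adapts the argument of Oncina and Garcia to CGE, and the sample size $O(kN^2)$ is inherited from that work. The new arguments are those of Sections 3 and 5 and Appendix 1.

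## 2 Observations, Acyclic Paths and Congruences

Let $\Sigma$ be a finite, linearly ordered input alphabet with $k\ge1$ symbols, and let $\Omega$ be a finite output alphabet. We write $<$ for the short-lex order on $\Sigma^*$.

**2.1. Definition.** A *Mealy automaton* $\mathfrak A=\langle Q,\delta,\lambda,q^0\rangle$ has a finite state set $Q$, functions $\delta:Q\times\Sigma\to Q$ and $\lambda:Q\times\Sigma\to\Omega$, and an initial state $q^0$ from which every state is reachable. We write $q\cdot u$ for the state reached from $q$ on $u\in\Sigma^*$. For $u\in\Sigma^+$, we write $\lambda(q,u)$ for the last output produced.

An *observation* on $\mathfrak A$ is a pair $(u,\lambda(q^0,u))$, and its *length* is $|u|$. The set of all observations of length at most $L$ is $\Lambda_L(\mathfrak A)$. Two automata are *behaviourally equivalent* if they have the same observations.

Distinct output symbols denote distinct values here, so our automata are consistent in the sense of [Meinke 2010].

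**2.2. Definition.** For states $p,q$, let $sep(p,q)$ be the least length of a string $z$ with $\lambda(p,z)\ne\lambda(q,z)$, or $\infty$ if there is none. Write $p\approx_j q$ if $sep(p,q)>j$. Let $\rho(\mathfrak A)$ be the largest finite value of $sep$, or 0 if there is none.

Each $\approx_j$ is an equivalence relation, and $\approx_{j+1}$ refines $\approx_j$. Moreover, $p\approx_{j+1}q$ implies $p\cdot\sigma\approx_j q\cdot\sigma$ for every $\sigma\in\Sigma$.

**2.3. Definition.** The length of a path is its number of transitions. A path is *acyclic* if no state occurs on it twice.

(i) $len(\mathfrak A)$ is the greatest length of an acyclic path in $\mathfrak A$.

(ii) The *depth* $dep(\mathfrak A)$ is the greatest length of an acyclic path starting at $q^0$.

(iii) The *spread* $spr(\mathfrak A)$ is the greatest number of distinct states other than $q^0$ on an arbitrary path starting at $q^0$.

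Clearly $dep(\mathfrak A)\le len(\mathfrak A)\le spr(\mathfrak A)$. We prove the exponential upper bound for $dep$ and an exponential lower bound for $len$. Both therefore hold under either reading of "longest acyclic path".

**2.4. Definition.** A *state congruence* is an equivalence relation $\equiv$ on $\Sigma^*$ such that $u\equiv v$ implies $u\sigma\equiv v\sigma$ for all $\sigma\in\Sigma$. For a set $\Lambda$ of observations, $\equiv$ is *$\Lambda$-consistent* if there are no $(u\sigma,\omega),(v\sigma,\omega')\in\Lambda$ with $u\equiv v$ and $\omega\neq\omega'$.

**2.5. Example.** Put $u\sim v$ if $sep(q^0\cdot u,\,q^0\cdot v)=\infty$. This is the *Nerode congruence* of $\mathfrak A$. Its classes are the states of the minimal automaton behaviourally equivalent to $\mathfrak A$. Every state congruence contained in $\sim$ is $\Lambda$-consistent, for every set $\Lambda$ of observations on $\mathfrak A$.

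## 3 Separating Strings and Nested Classes of States

In this section we bound $\rho(\mathfrak A)$ in terms of depth. The two runs on a shortest separating string may repeat states many times. We shall extract from this string a subsequence, of roughly logarithmic length, which drives the automaton along an acyclic path.

Fix states $p,q$ with $sep(p,q)=L<\infty$, and a string $\sigma_1\dots\sigma_L$ that separates them. For $0\le t<L$ put
$$p_t=p\cdot\sigma_1\dots\sigma_t,\qquad q_t=q\cdot\sigma_1\dots\sigma_t .$$
The minimality of $L$ gives $sep(p_t,q_t)=L-t$.

**3.1. Definition.** For $0\le t<L$, the two *cells of time $t$* are the $\approx_{L-t}$-classes $X_t^0$ of $p_t$ and $X_t^1$ of $q_t$. An *atom* is a cell that contains no other cell.

**3.2. Lemma.**

(i) *If $1\le t<L$ and $x\in X_{t-1}^b$, then $x\cdot\sigma_t\in X_t^b$.*

(ii) *The $2L$ cells are distinct, and any two are disjoint or nested. A cell that properly contains a cell of time $t$ has a later time and contains both cells of time $t$.*

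(iii) *For any set $F$ of atoms, at most $2|F|$ cells have all their atoms in $F$.*

(iv) *There are at least $L+1$ atoms.*

*Proof.* Part (i) follows from the remark after Definition 2.2.

(ii) The two cells of time $t$ are nonempty and disjoint. Since $p_t\approx_{L-t-1}q_t$, their union lies in a single $\approx_{L-t'}$-class for every $t'>t$. So a cell of time $t'$ either contains this union or is disjoint from it. All the assertions follow.

(iii) By (ii), the cells whose atoms all belong to $F$ form a forest under inclusion, with leaf set $F$. Suppose that $X_t^b$ is a child of $Z$. Then $X_t^{1-b}$ lies properly inside $Z$ and outside $X_t^b$, so $Z$ has a second child. Hence a tree of this forest with $f$ leaves has at most $2f-1$ nodes.

(iv) Let $F$ consist of all atoms. The forest has at least two trees, since both cells of time $L-1$ are maximal. Thus $2L\le 2|F|-2$. ∎

**3.3. Separation Theorem.** *Let $\mathfrak A$ be a Mealy automaton with $dep(\mathfrak A)\le n$ and $spr(\mathfrak A)\le m$. Then*
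$$\rho(\mathfrak A)\le 6\cdot2^n-2n-6\qquad\text{and}\qquad\rho(\mathfrak A)\le 2m .$$

*Proof.* Both bounds are nonnegative, so it suffices to prove them for $L=sep(p,q)$ as above.

The atoms are pairwise disjoint, and each contains some $p_t$ or $q_t$. These states lie on two paths from $q^0$, so there are at most $2m+1$ of them. Lemma 3.2(iv) gives $L\le2m$.

For the other bound, choose a shortest path from $q^0$ to $p$ and one from $q^0$ to $q$. Let $U$ be the set of states on these paths, and let $d(u)$ be the distance of $u$ from $q^0$. Each $u\in U$ is reached by an acyclic path of length $d(u)\le n$ inside $U$. The set $U$ contains one state at distance 0 and at most two at each positive distance.

Call an atom a *source* if it meets $U$. The two cells of time 0 are sources. For atoms $X$ and $Y=X_t^b$, define
$$X\to Y\quad\Longleftrightarrow\quad Y\text{ is not a source and }X\subseteq X_{t-1}^b .$$
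Time increases strictly along arrows. By Lemma 3.2(i), if $X\to Y$ then *every* state of $X$ has a transition into $Y$. Let $h(X)$ be the greatest number of arrows in a chain starting at $X$.

Suppose that a source $X$ contains $u\in U$, and take a chain $X\to Y_1\to\dots\to Y_{h(X)}$. We can extend the path from $q^0$ to $u$ by one transition into each $Y_i$ in turn. The $Y_i$ are disjoint from each other and from $U$, so the extended path is acyclic. Therefore
$$h(X)\le n-d(u).\tag{1}$$

Let $f_j$ be the number of atoms with $h\ge j$, and let $s_j$ be the number of sources among them. If $X_t^b$ is one of the other $f_j-s_j$ atoms, then every atom inside $X_{t-1}^b$ has $h\ge j+1$. The map $X_t^b\mapsto X_{t-1}^b$ is injective, so Lemma 3.2(iii) gives
$$f_j\le s_j+2f_{j+1}.\tag{2}$$

Since $f_j=0$ for large $j$, we may iterate (2). Distinct sources contain distinct members of $U$, so (1) then yields
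$$
\begin{aligned}
f_0&\le\sum_{j\ge0}2^js_j=\sum_{X\text{ a source}}\bigl(2^{h(X)+1}-1\bigr)\\
&\le(2^{n+1}-1)+2\sum_{d=1}^{n}\bigl(2^{n-d+1}-1\bigr)=6\cdot2^n-2n-5 .
\end{aligned}
$$
Finally, $L\le f_0-1$ by Lemma 3.2(iv). ∎

## 4 Learning by CGE from Observations of Bounded Length

In [Meinke 2010], state congruences are stored as completed string rewriting systems. Only the congruences themselves matter here, so we describe Algorithm 2 of that paper in terms of them.

**4.1. CGE Learning Algorithm.** The input is a finite set $\Lambda$ of observations. List all prefixes of their input strings, including $\varepsilon$, in increasing short-lex order. Initially $\equiv$ is equality.

Take each listed string $u$ in increasing order. For this $u$, take each listed $v<u$ in increasing order, and let $\equiv'$ be the least state congruence containing $\equiv$ and $(u,v)$. If $\equiv'$ is $\Lambda$-consistent, *accept* the pair and replace $\equiv$ by $\equiv'$. Otherwise *reject* it.

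The result $CGE(\Lambda)$ has state set $\Sigma^*/{\equiv}$, initial state $[\varepsilon]$, and transitions $[u]\cdot\sigma=[u\sigma]$. Each $(u\sigma,\omega)\in\Lambda$ assigns output $\omega$ to the transition from $[u]$ on $\sigma$.

Given a target $\mathfrak A$, let $\bar u$ be the least string with $\bar u\sim u$. Put $S=\{\bar u\mid u\in\Sigma^*\}$ and $K=S\Sigma$. The set $S$ is prefix closed, so $S\subseteq K\cup\{\varepsilon\}$. Call a string *observed* if it is the input of an observation in $\Lambda$.

**4.2. Lemma.** *Let $\Lambda$ be a finite set of observations on $\mathfrak A$ such that:*

(a) *every string in $K$ is observed;*

(b) *whenever $u\in K$, $v\in S$ and $v<\bar u$, there is $z\in\Sigma^+$ such that $uz$ and $vz$ are observed with different outputs.*

*Then $CGE(\Lambda)$ is the minimal automaton behaviourally equivalent to $\mathfrak A$.*

*Proof.* By (a), all strings of $S\cup K$ are listed. We show by induction over the run that a pair $(u,v)$ is accepted if, and only if, $u\sim v$.

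When $(u,v)$ is reached, the induction hypothesis gives ${\equiv}\subseteq{\sim}$. It also gives $w\equiv\bar w$ for every listed $w<u$. If $u\sim v$, then ${\equiv'}\subseteq{\sim}$ and the pair is accepted. So suppose that $u\not\sim v$, and note that $v\equiv\bar v$.

*Case 1: $u\equiv\bar u$.* Then $\equiv'$ identifies the distinct strings $\bar u,\bar v\in S$. The larger of them belongs to $K$, so (b) shows that $\equiv'$ is inconsistent.

*Case 2: $u\not\equiv\bar u$.* Write $u=w\sigma$. Then $u\equiv\bar w\sigma$, where $\bar w\sigma\in K$ and $\bar w\sigma\le u$. If this inequality were strict, we would have $\bar w\sigma\equiv\bar u$, which is impossible. Hence $u\in K$. Also $\bar u<u$, and the pair $(u,\bar u)$ has not yet been reached, since it would have been accepted. Thus $\bar v\le v<\bar u$. As $u\equiv'\bar v$, condition (b) again shows that $\equiv'$ is inconsistent.

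At termination, ${\equiv}\subseteq{\sim}$ and $u\equiv\bar u$ for all $u\in K$. Induction on length extends the latter property to all strings, since $w\sigma\equiv\bar w\sigma\equiv\overline{w\sigma}$. So $\equiv$ equals $\sim$. By (a), every transition receives its correct output. ∎

We can now prove the main result, which replaces Theorem 4.7 of [Meinke 2010].

**4.3. Correctness Theorem.** *Let $\mathfrak A$ be a Mealy automaton with $N$ states and $k$ input symbols, and suppose that $dep(\mathfrak A)\le n$ and $spr(\mathfrak A)\le m$. There is a set $\Gamma$ of at most $2kN^2$ observations on $\mathfrak A$, each of length at most*
$$\min\{\,6\cdot2^n,\ 3m+1\,\},$$
*such that, for every finite set $\Lambda\supseteq\Gamma$ of observations on $\mathfrak A$, $CGE(\Lambda)$ is the minimal automaton behaviourally equivalent to $\mathfrak A$. In particular, this conclusion holds whenever $\Lambda\supseteq\Lambda_{6\cdot2^n}(\mathfrak A)$.*

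*Proof.* Put into $\Gamma$ the observations required by Lemma 4.2, choosing a shortest $z$ in each instance of (b). Such a $z$ exists because $v\in S$ and $v<\bar u$ imply $u\not\sim v$. This uses at most $kN+2kN(N-1)\le2kN^2$ observations.

Each string in $S$ labels an acyclic path from $q^0$, since deleting a cycle would give a shorter equivalent string. So the chosen observations have length at most $dep(\mathfrak A)+1+\rho(\mathfrak A)$. Now apply Theorem 3.3, together with $dep(\mathfrak A)\le\min\{n,m\}$. ∎

The algorithm does not need to know $n$, $m$ or $N$.

## 5 Bounded Stacks and Lower Bounds

We construct two automata that differ in one hidden bit. Their states are stacks of bounded height, and the bit must be carried through every leaf of a large tree before it can affect an output. The stack discipline keeps acyclic paths short.

Fix integers $h,s\ge1$. A *capacity function* $\kappa$ assigns a value in $\{0,\dots,s\}$ to each sequence over $\{0,\dots,s\}$ of length at most $h$. We require that $\kappa(\varepsilon)\ge1$, and that $\kappa(w)=0$ when $|w|=h$.

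The function $\kappa$ defines an ordered tree of *addresses*. Its root is $\varepsilon$, and the children of $w$ are $w1,\dots,w\kappa(w)$. Let $T$ be the number of leaves.

**5.1. Definition.** A *frame* is a pair $(j,c)$ consisting of a *counter* $0\le j\le s$ and a *bit* $c\in\{0,1\}$. The *blank* frame is $\square=(0,0)$. For $b\in\{0,1\}$, the states of $\mathfrak M_b$ are stacks
$$(j_1,c_1)\dots(j_\ell,c_\ell),\qquad 1\le\ell\le h+1 ,$$
with the top on the right. We call $\ell$ the *height*, and put $c_0=b$. The initial state is $\square$.

The *capacity* of this state is $C=\kappa(j_1\dots j_{\ell-1})$. The state *succeeds* if either $C>0$ and $j_\ell=C$, or $C=0$ and $c_{\ell-1}=1$. There are $s+2$ input symbols.

(i) $\mathsf{set}_i$, for $1\le i\le s$. If $j_\ell<i\le C$, replace the top frame by $(i,c)$. For $i=1$, take $c=c_{\ell-1}$. For $i\ge2$, take $c=1$ if $j_\ell=i-1$, and $c=0$ otherwise.

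(ii) $\mathsf{push}$. If $\ell\le h$, append $\square$.

(iii) $\mathsf{pop}$. If $\ell\ge2$, remove the top frame. If the state before this removal did not succeed, also replace the new top frame by $\square$.

In all other cases the state is unchanged. The output is 1 when $\mathsf{pop}$ is read in a succeeding state of height 1, and is 0 otherwise. Only reachable states are kept.

A frame never changes while another frame remains above it. So every reachable state satisfies $j_i\le\kappa(j_1\dots j_{i-1})$ for all $i$. Also, every frame with counter 0 is blank.

**5.2. Proposition.** *$\mathfrak M_0$ and $\mathfrak M_1$ are not behaviourally equivalent.*

*Proof.* For each address $w$, let $V_w$ be the concatenation, for $i=1,\dots,\kappa(w)$, of the blocks
$$\mathsf{set}_i\ \mathsf{push}\ V_{wi}\ \mathsf{pop}.$$
Consider a state with a blank top frame, lower counters $w$, and $c_{|w|}=c$. We claim that reading $V_w$ leads to a state with the same height and lower frames, which succeeds if, and only if, $c=1$.

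At a leaf, $V_w$ is empty and the claim is the definition of success. Otherwise, assume the claim for the children of $w$. The symbol $\mathsf{set}_1$ makes the top frame $(1,c)$. The rest of the first block preserves this frame if $c=1$, and blanks it if $c=0$. In either case $\mathsf{set}_2$ then produces $(2,c)$, and so on. The final top frame is $(\kappa(w),1)$ if $c=1$, and is blank if $c=0$. This proves the claim.

Hence the last output of $\mathfrak M_b$ on $V_\varepsilon\,\mathsf{pop}$ is $b$. ∎

**5.3. Delay Lemma.** $\Lambda_T(\mathfrak M_0)=\Lambda_T(\mathfrak M_1)$.

*Proof.* For an address $w$, let $in(w)$ count the leaves to the left of its subtree. Let $out(w)$ be $in(w)$ plus the number of leaves in its subtree. At a leaf, $out(w)=in(w)+1$. At any other address,
$$in(w1)=in(w),\qquad in(wi)=out(w(i-1))\ \ (2\le i\le\kappa(w)),\qquad out(w\kappa(w))=out(w).$$

Run both automata on the same input. Their stacks always have the same height $\ell$. Call a position *open* if its two frames have equal counters and different bits. The common counter is then positive. Let $w$ be the address formed by the counters in the longest initial segment of open positions. Define
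$$
\tau=\begin{cases}
out(w\,\max\{j,j'\})&\text{if position }|w|+1\text{ exists and has counters }j\ne j',\\
in(w)&\text{otherwise.}
\end{cases}
$$

Initially $\tau=0$. The next outputs can differ only if $\ell=1$ and exactly one counter equals $\kappa(\varepsilon)$. In that case $\tau=out(\varepsilon)=T$. It therefore suffices to show that each symbol increases $\tau$ by at most 1.

*Case 1: $|w|\le\ell-2$.* The value $\tau$ depends only on the first $|w|+1$ positions. These can change only under $\mathsf{pop}$, with $|w|=\ell-2$.

Suppose first that the two frames at position $\ell-1$ are equal. The top frames were created blank at the same moment. Since then they have evolved under the same input, the same lower counters and the same bit $c_{\ell-1}$. They are therefore equal, and both states succeed or both fail. The frames at position $\ell-1$ remain equal, so $\tau$ is unchanged.

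Otherwise the counters at position $\ell-1$ differ. After $\mathsf{pop}$, either both frames are blank, or the counters still differ and their maximum has not increased. So $\tau$ does not increase.

*Case 2: the first $\ell-1$ positions are open.* Let $v$ be the sequence of their counters, and let $j,j'$ be the top counters. Then $\tau$ equals $in(v)$, $in(vj)$ or $out(v\max\{j,j'\})$, according as the top frames are equal, are open, or have different counters. In particular $\tau\ge in(v)$. Both states have capacity $\kappa(v)$. The symbol $\mathsf{push}$ leaves $\tau$ unchanged.

For $\mathsf{set}_i$, we may assume by symmetry that $j\le j'$. Nothing changes unless $j<i\le\kappa(v)$.

- If $i\le j'$, the old value is $out(vj')$. The new counters are $i$ and $j'$, so the new value is no larger.
- If $i>j'$, both counters become $i$. The new value is $in(v)$ unless the new bits differ, when it is $in(vi)$. For $i=1$ this is again $in(v)$. For $i\ge2$, different bits require $j<j'=i-1$, and the old value was then $out(v(i-1))=in(vi)$.

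For $\mathsf{pop}$, we may assume that $\ell\ge2$.

- If both states succeed, the new value is $in(v)$.
- If neither succeeds, the new value is $in(v')\le in(v)$, where $v'$ is the parent of $v$.
- If exactly one succeeds, the new value is $out(v)$. When $\kappa(v)>0$, exactly one top counter was $\kappa(v)$, so the old value was already $out(v)$. When $\kappa(v)=0$, the old value was $in(v)=out(v)-1$. ∎

**5.4. Path Lemma.** *Let $b\in\{0,1\}$.*

(i) *An acyclic path from the initial state of $\mathfrak M_b$ contains no $\mathsf{pop}$.*

(ii) *If $s=2$, then every acyclic path in $\mathfrak M_b$ has at most $11h$ states, and every simple cycle has at most 11 states.*

*Proof.* Transitions that leave the state unchanged cannot occur on an acyclic path. We use the following fact, in which $x$ is a possibly empty sequence of frames and $f$ is a frame.

$(*)$ *If an acyclic path has visited $x\square$ and pushes from $xf$, then it never returns to height $|x|+1$.*

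Indeed, its first return would be to $xf$ or to $x\square$, and both have been visited.

(i) Before its first $\mathsf{pop}$, the path enters each height with a blank top frame. That $\mathsf{pop}$ would therefore contradict $(*)$.

(ii) Divide an acyclic path into *phases*, starting a new phase whenever the height falls below all its earlier values. Consider a phase starting at height $\ell$. Its states of height $\ell$ all have the form $xf$ with the same $x$. There are at most five of them, since $f$ is blank or belongs to $\{1,2\}\times\{0,1\}$.

An *excursion* is a maximal segment of the phase above height $\ell$. It is entered by a push from some $xf$ to $xf\square$. Call it *completed* if the path then returns to height $\ell$. By $(*)$, a completed excursion contains no further push. Its top counter increases strictly, so it has at most three states. It must return to $x\square$, because $xf$ has been visited. Hence a phase has at most one completed excursion.

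Apart from an uncompleted excursion, a phase thus has at most eight states. A phase starting at height $h+1$ has just one, since the capacity there is 0. An uncompleted excursion can occur only at the end of the whole path. By $(*)$ it contains no $\mathsf{pop}$. So it has at most three states at each height $2,\dots,h$, and at most one at height $h+1$. The total is at most
$$8h+1+3(h-1)+1\le11h.$$

For a simple cycle, start at a state of least height $\ell$ and omit the last transition. The resulting acyclic path has one phase and ends at height at most $\ell+1$. Its uncompleted excursion, if any, has at most three states. This gives at most $8+3=11$ states. ∎

**5.5. Lower Bound Theorem.** *Suppose that $|\Omega|\ge2$.*

(i) *For $k\ge2$ and $n\ge22$, there are two behaviourally inequivalent Mealy automata with $k$ input symbols and $len\le n$ whose observations agree up to length $2^{n/22}$. All their simple cycles have length at most 22.*

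(ii) *For $k>n\ge2$, there are two behaviourally inequivalent Mealy automata with $k$ input symbols and $dep\le n$ whose observations agree up to length $\varphi^n/(n+2)$.*

*Proof.* Surplus input symbols can be made to leave the state unchanged and output 0. So it suffices to use at most $k$ symbols.

(i) Take $h=\lfloor n/22\rfloor$, $s=2$, and $\kappa(w)=2$ for $|w|<h$. Then $T=2^h$. Encode the four input symbols by pairs of bits, as follows. On a bit $\beta$, an original state $q$ moves to a new state $(q,\beta)$ with output 0. On a second bit $\beta'$, this new state performs the transition of $q$ on the symbol coded by $\beta\beta'$, with the same output.

By Proposition 5.2 and Lemma 5.3, the encoded automata are inequivalent and agree up to length $2^{h+1}>2^{n/22}$. Original and new states alternate along every path. The original states on an acyclic path form an acyclic path of $\mathfrak M_b$, and likewise for simple cycles. So Lemma 5.4(ii) bounds the lengths by $22h\le n$ and by 22 respectively.

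(ii) The sum $\sum_{h=0}^{\lfloor n/2\rfloor}\binom{n-h}{h}$ is the Fibonacci number $F_{n+1}\ge\varphi^{n-1}$. Its term for $h=1$ is at least its term for $h=0$. Hence we can choose $1\le h\le n/2$ with
$$\binom{n-h}{h}\ge\frac{\varphi^{n-1}}{n/2+1}\ge\frac{\varphi^n}{n+2}.$$
Put $s=n-h$, and for $r<h$ put
$$\kappa(j_1\dots j_r)=\max\{0,\ s-j_1-\dots-j_r\}.$$
There are $s+2\le n+1$ input symbols. Every sequence of $h$ positive integers with sum at most $s$ is a leaf, so $T\ge\binom sh$.

In every reachable state the counters sum to at most $s$. By Lemma 5.4(i), each transition of an acyclic path from the initial state increases either this sum or the height. Thus $dep(\mathfrak M_b)\le s+h=n$. Proposition 5.2 and Lemma 5.3 complete the proof. ∎

**5.6. Corollary.** *Let $k\ge2$, $|\Omega|\ge2$ and $n\ge22$. Let $L_k(n)$ be the least $L$ for which some algorithm learns every Mealy automaton $\mathfrak A$ with $k$ input symbols and $len(\mathfrak A)\le n$ from $\Lambda_L(\mathfrak A)$, up to behavioural equivalence. Then*
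$$2^{n/22}<L_k(n)\le6\cdot2^n .$$
*The same holds with $dep$ in place of $len$.*

*Proof.* The upper bound is Theorem 4.3. If $L\le2^{n/22}$, an algorithm receives the same input for both automata of Theorem 5.5(i), and so fails on at least one of them. ∎

## 6 Conclusions

A bound $n$ on acyclic paths does, by itself, bound the observation length needed to learn a Mealy automaton. With at least two input and two output symbols, the worst-case length is $2^{\Theta(n)}$, uniformly in the alphabets, and CGE attains this order without modification. Bounding the lengths of simple cycles by 22 as well does not remove the exponential growth.

We have not determined the exact base of the exponential. For depth $n$ and unrestricted alphabets, our bounds place it between $\varphi$ and 2. For two input symbols, or when all acyclic paths are bounded, the gap is wider.

## Appendix 1: Case Study

Let $n\ge2$ and $\Sigma=\Omega=\{0,1\}$, with $0<1$. The automaton $\mathfrak A$ has states $q^0,r_1,\dots,r_n,s_1,\dots,s_n$, with $q^0\cdot0=r_1$ and $q^0\cdot1=s_1$. The remaining transitions are the same on both inputs:
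$$r_i\to r_{i+1},\quad s_i\to s_{i+1}\quad(i<n),\qquad r_n\to r_2,\qquad s_n\to s_1 .$$
Transitions leaving $r_n$ or $s_n$ output 1, and all others output 0. Thus $dep(\mathfrak A)=len(\mathfrak A)=spr(\mathfrak A)=n$. Obtain $\mathfrak B$ from $\mathfrak A$ by redirecting both transitions leaving $s_n$ to $r_1$.

**A.1. Proposition.** *If $2n+1\le L\le3n-1$, then $CGE(\Lambda_L(\mathfrak A))$ is isomorphic to $\mathfrak B$, which is not behaviourally equivalent to $\mathfrak A$.*

*Proof.* In $\mathfrak A$, the output streams from $r_1$ and $s_1$ are
$$0^{n-1}1\,0^{n-2}1\cdots\qquad\text{and}\qquad 0^{n-1}1\,0^{n-1}1\cdots.$$
They first differ at position $2n-1$. A redirected transition is first taken at step $n+1$. So $\mathfrak A$ and $\mathfrak B$ first differ at length $3n$, and $\Lambda_L(\mathfrak A)=\Lambda_L(\mathfrak B)$.

We now check the hypotheses of Lemma 4.2 for the target $\mathfrak B$. The first output 1 occurs at position $n+1$ from $q^0$, and at position $n-i+1$ from $r_i$ or $s_i$. So all pairs of distinct states have $sep\le n$, except possibly the pairs $r_i,s_i$, for which $sep(r_i,s_i)=2n-i$. In particular, $\mathfrak B$ is minimal.

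The least strings leading to $r_i$ and $s_i$ are $0^i$ and $10^{i-1}$. Strings in $K$ therefore have length at most $n+1$, which gives (a). In (b), observations of length at most $2n+1$ suffice whenever the two states have $sep\le n$. If the states are $r_i$ and $s_i$, then $v<\bar u$ forces $u$ to lead to $s_i$. In $\mathfrak B$ this implies $|u|=|v|=i$, so length $i+(2n-i)=2n$ suffices. Lemma 4.2 now shows that CGE returns $\mathfrak B$. ∎

For $n=2$, the table of successors and outputs of $\mathfrak A$ is:

| input | $q^0$ | $r_1$ | $r_2$ | $s_1$ | $s_2$ |
|---|---|---|---|---|---|
| 0 | $r_1/0$ | $r_2/0$ | $r_2/1$ | $s_2/0$ | $s_1/1$ |
| 1 | $s_1/0$ | $r_2/0$ | $r_2/1$ | $s_2/0$ | $s_1/1$ |

Given all observations of length at most $2n+1=5$, CGE sends both transitions from $s_2$ to $r_1$. On input $100000$, the target outputs $001010$, whereas the learned automaton outputs $001011$.
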